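\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NPT}{\mathrm{NPT}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\jump}{\curvearrowright}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\push}{\mathrm{push}}
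\newcommand{\pop}{\mathrm{pop}}
\newcommand{\clone}{\mathrm{clone}}
\newcommand{\nd}[2]{\langle #1,#2\rangle}

\title{Monadic Fixed Points and Narrow Set Quantifiers\\
on Higher-Order Nested Pushdown Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kartzow proved that first-order model checking is decidable on nested
pushdown trees of levels $1$ and $2$. We prove decidability on every
level for a much stronger logic. It combines parameter-free monadic
least fixed-point logic, all monadic second-order formulas that do not
mention the jump relation, and quantification over $k$-narrow sets. A
set is $k$-narrow if it meets the subtrees of at most $k$ returns of
each call, and $k$ is specified in the formula. The result also holds
when jump edges are drawn on all stack levels above a threshold $m$ and
the system may collapse on links of level at most $m$.

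None of three restrictions can be dropped. On a fixed nested pushdown
tree of level $1$, existential monadic second-order logic is
undecidable, and so is monadic fixed-point logic with parameters. If
links of some level above $m$ are allowed, then even first-order logic
is undecidable.

The decision procedure rests on a small-witness property for sets. We
measure a set by the number of different ways in which it continues
after the returns of one call. An edge-exchange argument bounds this
number for fixed points, and each set quantifier is then eliminated by
one unfolding.
\end{abstract}

\section{Introduction}

The trees generated by higher-order pushdown systems have decidable
monadic second-order (MSO) theories, even in the presence of the
collapse operation \citep{Ong06,HMOS08}. However, MSO formulas over
such a tree cannot in general associate the return from a procedure
with its call. For this reason \citet{ACM06} expanded pushdown trees by
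\emph{jump edges}, which lead from a push to the corresponding pops.
They showed that MSO is undecidable on the resulting \emph{nested
pushdown trees}, while a modal fixed-point calculus is decidable. This
raises the question of how much of MSO survives the addition of jump
edges.

\citet{Kar09} proved that first-order logic (FO) is decidable on nested
pushdown trees. This remains true with a reachability predicate
\citep{Kar11}. He then defined nested pushdown trees of every level $n$
($n$-NPT), in which jump edges connect the pushes and pops of the
highest stack level \citep{Kar13}. The main theorem of that paper is
the decidability of FO model checking on $2$-NPT. The paper leaves open
the levels $n\geq 3$, the modal $\mu$-calculus on the hierarchy, and
two alternative definitions with jump edges on all stack levels.

We extend this theorem with respect to both the logic and the
structures. Our logic $\LL$ has three ingredients.
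\begin{enumerate}
\item \emph{Parameter-free monadic least fixed-point logic} over
  transitions and jump edges. Fixed points may be nested and may
  alternate, and their bodies may use arbitrary first-order
  quantification.
\item \emph{Quantifiers over $k$-narrow sets}, for every $k$. Chains
  are $1$-narrow, so this includes chain logic \citep{Tho87}. A narrow
  set may also contain a subtree with uncountably many branches.
\item \emph{Full MSO over the underlying tree}, that is, without the
  jump relation.
\end{enumerate}
A set defined by any formula of $\LL$ may be used as a predicate in any
other one. Our structures are the trees $\NPT_m(\Sys)$, where $\Sys$ is
a collapsible pushdown system of level $n>m$ and jump edges are drawn
on all levels above $m$.

The main result, Theorem~\ref{thm:main}, states that \emph{$\LL$ model
checking on $\NPT_m(\Sys)$ is decidable for all $n>m\geq0$, provided
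that all links of $\Sys$ have level at most $m$}. The proviso is void
for systems without links. In particular, FO and the modal
$\mu$-calculus, even with backward modalities, are decidable on $n$-NPT
for all $n$. FO is also decidable for both alternative definitions.

We complement this by three undecidability results
(Theorems~\ref{thm:logiclimits} and~\ref{thm:links}). The bound $k$
cannot be omitted, even for a single existential block of set
quantifiers in front of a first-order formula. Fixed points cannot be
given arbitrary parameters. Finally, links of any level above $m$ make
FO undecidable. Related undecidability results concern collapsible
pushdown graphs of level $3$ \citep{Bro12}, and runs of level $2$
systems in which a push is matched with the pops of all its copies
\citep{AGS16}.

Several known ideas enter the proof. Like \citet{Kar13}, we restrict
each quantifier to witnesses that are small compared to the parameters,
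and we use a bounded set of ancestors of each node. Our witnesses are
infinite sets, though, and we never shorten a run. Our presentations of
sets build on the tree encoding of nested words \citep{AM09}.
Evaluating them by an unfolding follows the treatment of first-order
substitution by \citet{CK02}. The exchange of two edges goes back to
\citet{FSV95}, and the separation of many nodes by deleting a few is a
standard method for sparse graphs \citep{NO12}.

\paragraph{Outline}
Section~\ref{sec:prelim} collects the known results that we use.
Section~\ref{sec:logic} defines the structures and the logic and gives
an overview of the proof. Sections~\ref{sec:pres}--\ref{sec:witness}
contain the details. The algorithm and the undecidability results
follow in Section~\ref{sec:algo}, and Section~\ref{sec:concl} lists
some open problems.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

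We write $\preceq$ for the prefix order on words, and $\equiv_q$ for
agreement on all FO formulas of quantifier rank at most $q$. Paths,
distances and neighbourhoods in a structure refer to its undirected
Gaifman graph.

\subsection{Unfoldings and Locality}

\begin{fact}[\citealp{CW98}]\label{fact:unfold}
From an MSO sentence $\varphi$ one can compute an MSO sentence
$\varphi'$ such that a rooted graph, with finitely many edge labels and
vertex colours, satisfies $\varphi'$ if and only if its unfolding from
the root satisfies $\varphi$.
\end{fact}

We freely use that MSO sentences can be translated backwards along MSO
interpretations. We also use the usual composition property: the MSO
theory of rank $q$ of a labelled tree does not change when a subtree is
replaced by one with the same theory of rank $q$.

\begin{fact}[\citealp{Gai82}]\label{fact:gaifman}
Given $q$ and a finite relational signature, one can compute $q'$ such
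that the following holds with $\lambda=7^q$. Let $e,e'$ be elements and
$\bar z$ a triple of elements of a structure $\fB$. Suppose that $e$
and $e'$ have distance greater than $2\lambda+1$ from each other and
from $\bar z$, and that their $\lambda$-neighbourhoods, with the
centres distinguished, are $\equiv_{q'}$-equivalent. Then
$(\fB,e,e',\bar z)\equiv_q(\fB,e',e,\bar z)$.
\end{fact}

Indeed, by Gaifman's theorem a formula of rank $q$ is effectively
equivalent to a Boolean combination of sentences and $\lambda$-local
formulas, and the $\lambda$-neighbourhood of $(e,e',\bar z)$ is the
disjoint union of those of $e$, $e'$ and $\bar z$. Note that $\lambda$
does not depend on the signature.

\subsection{Higher-Order Pushdown Systems with Links}

A \emph{$0$-stack} is a letter of a finite alphabet $\Sigma$. An
\emph{$l$-stack} is a nonempty list of $(l-1)$-stacks, called its
\emph{entries}. The push of level $1$, $\push_\gamma$, appends the
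letter $\gamma$ to the topmost $1$-stack. The push of level $l\geq2$,
$\clone_l$, appends to the topmost $l$-stack a copy of its last entry.
The operation $\pop_l$ removes the last entry of the topmost $l$-stack,
and is undefined if this is the only entry. Along a run, an entry keeps
its identity when its contents change, whereas copies are new objects.

For $2\leq l\leq n$, collapsible systems have a further push of level
$1$, written $\push_{\gamma,l}$. It attaches to the new letter a
\emph{link} $(l,j)$ of level $l$, where $j+1$ is the number of entries
of the topmost $l$-stack. Links are copied along with their letters. If
the topmost letter has a link $(l,j)$ with $j\geq1$, then
\emph{collapse} cuts the topmost $l$-stack down to its first $j$
entries. Otherwise collapse is undefined.

A \emph{collapsible pushdown system of level $n$} ($n$-CPS) is a tuple
$\Sys=(Q,\Sigma,\Delta,q_0)$. Each of the finitely many transitions in
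$\Delta$ consists of a source state, a topmost letter, a target state
and an operation on $n$-stacks. The initial configuration has state
$q_0$, and its stack contains only the letter $\bot$. The \emph{link
levels} of $\Sys$ are the numbers $l$ for which some $\push_{\gamma,l}$
occurs in $\Delta$. A system without link levels is an ordinary
pushdown system of level $n$.

\begin{fact}[\citealp{Ong06,HMOS08}]\label{fact:cps}
Consider a collapsible pushdown system, possibly with transitions that
leave the stack unchanged. Suppose that its transitions are labelled so
that no two transitions applicable to the same configuration have the
same label. Then the MSO theory of the unfolding of its configuration
graph from the initial configuration is decidable, uniformly in the
system.
\end{fact}

\section{Nested Pushdown Trees and the Logic $\LL$}\label{sec:logic}

We identify a run from the initial configuration with its sequence of
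transitions. These runs form a prefix-closed set
$R\subseteq\Delta^*$.

\begin{definition}
Let $\Sys$ be an $n$-CPS and $0\leq m<n$. In the structure
$\NPT_m(\Sys)=(R,(\vdash^\delta)_{\delta\in\Delta},\jump)$, the
relation $\vdash^\delta$ connects $\rho$ to $\rho\delta$. We have
$\rho\jump\rho\pi$ if the first transition of $\pi$ is a push of some
level $l>m$, and the last one is a $\pop_l$ that removes the entry
created by this push. If $u\jump r$, we call $r$ a \emph{return} of
$u$. We write $\vdash$ for the union of the relations $\vdash^\delta$.
\end{definition}

For systems without links, $\NPT_{n-1}(\Sys)$ is the $n$-NPT of
\citet{Kar13}, and $\NPT_0(\Sys)$ is the first of the two alternatives
proposed in Section~3 of that paper.

\begin{definition}
A set $X$ of nodes is \emph{$k$-narrow} if every node has at most $k$
returns $r$ such that $r\preceq x$ for some $x\in X$.
\end{definition}

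\begin{definition}
\emph{Parameter-free monadic least fixed-point logic} (MLFP) is built
from the atoms $x=y$, $x\vdash^\delta y$, $x\jump y$ and $x\in X$ by
Boolean connectives, first-order quantifiers and the following rule. If
$\psi$ is an MLFP formula in which $Z$ occurs only positively and which
has no free \emph{individual} variable other than $z$, then
$[\lfp_{Z,z}\,\psi](x)$ is an MLFP formula. It states that $x$ belongs
to the least fixed point of $Z\mapsto\{z:\psi\}$. There is no
restriction on the free set variables of $\psi$.

The logic $\LL$ is the smallest set of formulas that contains all MLFP
formulas and all MSO formulas without $\jump$, and that is closed under
\begin{enumerate}
\item Boolean connectives and first-order quantifiers,
\item the quantifiers $\exists^kX$ for $k\in\mathbb N$, read ``there is
  a $k$-narrow set $X$'', and
\item definitions ``let $X=\{z:\varphi\}$ in $\psi$'', where $\varphi$
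  may have further free variables of both kinds, but not $X$.
\end{enumerate}
\end{definition}

Thus fixed points are formed only within MLFP. Other formulas enter
their bodies through set variables whose values stay fixed during the
iteration.

\begin{example}\label{ex:logic}
The order $\preceq$ is MSO-definable without $\jump$. Reachability from
$x$ along any choice of forward and backward edges is expressed by
putting $X=\{z:z=x\}$ and taking a least fixed point. The standard
translation maps the modal $\mu$-calculus into MLFP, also with backward
and counting modalities for all edge relations. A chain quantifier is
$\exists^1X$ followed by the statement that $\preceq$ is linear on $X$.
By K\H{o}nig's lemma, ``$X$ is infinite'' is MSO-definable without
$\jump$, so $\LL$ also expresses the quantifier $\exists^\infty$.
\end{example}

\subsection{Towards Model Checking on All Levels}

All returns of a node $u$ end in the same stack. Hence the subtrees
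below them have at most $|Q|$ different shapes, even if there are
infinitely many returns. A colouring of the tree may destroy this
property. We say that a colouring has \emph{index} at most $k$ if, for
each $u$, at most $k$ different coloured subtrees occur below the
returns of $u$.

A colouring of index at most $k$ can be described by an ordinary
labelled tree, which stores the $k$ continuations of a call as
additional children of the calling node. We call this tree a
\emph{presentation}. We translate formulas of $\LL$ into MSO formulas
about presentations. To add a set of index at most $b$, we replace each
continuation by $b$ copies of itself and guess new labels. The copying
is an unfolding, so Fact~\ref{fact:unfold} applies.

It remains to show that each quantifier of $\LL$ has witnesses whose
index is bounded in terms of the index of the parameters. Fixed points
are the difficult case. Two returns of the same node have different
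histories, and a first-order formula can inspect both and relate them
through nodes of infinite degree. We show that among sufficiently many
returns there are two that can be exchanged, whatever colours their
subtrees receive. If the fixed points are frozen outside these two
subtrees, then their evaluation is symmetric, and so is its result.

\section{Blocks and Presentations}\label{sec:pres}

\subsection{A Description of Jump Edges by Words}

\begin{definition}
A \emph{levelled alphabet} is a finite set $A$ whose letters have
levels in $\{0,\dots,n\}$. Each letter of positive level is either a
\emph{push} or a \emph{pop}, and there is at least one push and one pop
of level $n\geq1$. \emph{Blocks} are defined inductively. A block of
level $l\geq1$ is a word $cva$, where $c$ is a push of level $l$, $a$
is a pop of level $l$, and $v$ is a possibly empty concatenation of
letters of level less than $l$ and blocks of arbitrary levels.

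The structure $\fA$ has universe $A^*$, the edges $u\vdash^a ua$, and
the edges $u\jump uB$ for all blocks $B$.
\end{definition}

Let $\Sys$ be an $n$-CPS whose link levels are at most $m<n$. Pushes
and pops of level $l>m$ in $\Delta$ receive level $l$, and all other
transitions receive level $0$. After adding two unused letters if
necessary, we obtain a levelled alphabet $A\supseteq\Delta$. By the
assumption on links, for every $l>m$ a letter of level less than $l$
acts only inside the topmost $(l-1)$-stack.

\begin{lemma}\label{lem:runs}
Let $l>m$, let $\pi$ be a run of $\Sys$ from any configuration, and let
$s$ be the topmost $(l-1)$-stack at its start. The entry $s$ is topmost
at the end of $\pi$ if and only if $\pi$ is a concatenation of letters
of level less than $l$ and blocks. In this case the final stack agrees
with the initial one outside $s$.

Consequently, executing a block restores the stack, and $\NPT_m(\Sys)$
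is the substructure of $\fA$ induced by $R$.
\end{lemma}
\begin{proof}
We prove both directions by induction on the length of $\pi$, for all
$l$ simultaneously. Suppose that $\pi$ is such a concatenation. Its
letters of level less than $l$ act inside $s$. In a block $cva$, the
word $v$ changes only the entry created by $c$ and leaves it topmost,
by induction. Then $a$ removes this entry, so the block restores the
stack.

Conversely, suppose that $s$ is topmost at the end of the nonempty run
$\pi$. If the first letter has level less than $l$, apply the induction
hypothesis to the rest. The first letter is not a pop of level at least
$l$, as this would destroy $s$. So assume that it is a push of level
$l'\geq l$, creating an entry $s'$. While $s'$ exists, $s$ is not
topmost. Hence $s'$ is destroyed during $\pi$, necessarily by a pop of
level at least $l'$. A pop of level greater than $l'$ that destroys
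$s'$ also destroys the $l'$-stack of which $s'$ is an entry, and this
stack contains $s$. Therefore $s'$ is removed by a $\pop_{l'}$ at a
moment when it is topmost. By induction, $\pi$ up to this pop is a
block. Afterwards $s$ is topmost again, and the induction hypothesis
applies to the rest of $\pi$.

The last assertion follows by applying the equivalence to the entry
created by a push.
\end{proof}

From now until the end of Section~\ref{sec:witness}, we work in $\fA$
for an arbitrary levelled alphabet $A$. All constructions are effective
in $A$. The set $R$ will later be the value of a set variable.

We scan a word from left to right and maintain a list of \emph{open}
positions, which is empty at the start. Suppose that the next letter is
a pop of level $l$, and that the last open position of level at least
$l$ exists and carries a push of level $l$. Then the letter
\emph{matches} this position, and we delete the position and all later
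ones from the list. In all other cases we append the new position to
the list.

\begin{lemma}\label{lem:scan}
The letter at position $j$ matches position $i$ if and only if the
factor from $i$ to $j$ is a block. Scanning a block restores the list,
and no letter of a block matches a position before the block.
\end{lemma}
\begin{proof}
Consider a block $cva$ of level $l$ and argue by induction on its
length. Each inner block restores the list and matches nothing before
itself. Each of the remaining letters of $v$ has level less than $l$,
so it is appended or matches a position after $c$. Thus, after $v$, the
list consists of the old list, the position of $c$, and positions of
level less than $l$. So $a$ matches $c$ and the old list is restored.

For the converse, one shows by induction along the scan that the
maximal factors without open positions are concatenations of blocks.
When a pop of level $l$ at $j$ matches $i$, all open positions in
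between have level less than $l$. Hence the factor from $i$ to $j$ is a
block, which also maintains the invariant.
\end{proof}

We call $rA^*$ the \emph{cone} of $r$.

\begin{lemma}\label{lem:cones}
Let $r\neq r'$ be returns of $u$.
\begin{enumerate}
\item The cones of $r$ and $r'$ are disjoint.
\item Every edge between $rA^*$ and its complement is either the
  $\vdash$-edge into $r$ or a jump edge from a prefix of $u$.
\item Let $\sigma$ exchange $rv$ and $r'v$ for all $v$ and fix all
  other words. Then $\sigma$ preserves all edges except for the
  $\vdash$-edges into $r$ and $r'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last letters of $r$ and $r'$ both match position $|u|+1$. A
position is matched at most once in a scan, so neither word is a prefix
of the other. By Lemma~\ref{lem:scan}, the words $u$, $r$ and $r'$ have
the same list of open positions. Thus, if the last letter of a nonempty
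word $v$ matches a position of $r$ in the scan of $rv$, then this
position lies in $u$, and it is also matched by that letter in the scan
of $r'v$. Edges inside a cone depend only on the suffixes $v$. This
proves (2) and (3).
\end{proof}

\subsection{Sets of Bounded Index}

\begin{definition}
Let $\bar X=(X_1,\dots,X_p)$ be subsets of $A^*$. Write
$w\sim_{\bar X}w'$ if $wv\in X_i\Leftrightarrow w'v\in X_i$ for all $i$
and all $v\in A^*$. The tuple $\bar X$ has \emph{index at most $k$} if,
for every $u$, the returns of $u$ lie in at most $k$ classes of
$\sim_{\bar X}$.
\end{definition}

A $k$-narrow set has index at most $k+1$. By Lemma~\ref{lem:cones}(1),
singletons and chains are $1$-narrow.

\begin{definition}
Let $K$ be a finite nonempty set of new letters of level $0$. A
\emph{$K$-presentation} $t$ labels each node $x$ of the tree
$(A\cup K)^*$ with $p$ bits and, for each pop $a$, with an \emph{exit}
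$\ex(x,a)\in K$. For $a\in A$ we define $\nxt(x,a)$ as follows. If $a$
is a pop of level $l$ and $x=ycz$, where $c$ is a push of level $l$ and
all letters of $z$ have level less than $l$, then
\[
  \nxt(x,a)=y\cdot\ex(x,a).
\]
Otherwise $\nxt(x,a)=xa$. Let $G(t)$ be the graph on $(A\cup K)^*$ with
root $\varepsilon$, with the bits as colours, and with an $a$-edge from
$x$ to $\nxt(x,a)$. The \emph{location} $\loc(w)$ of $w\in A^*$ is the
vertex reached from the root by reading $w$. We say that $t$
\emph{presents} the sets
$X_i=\{w:\text{bit $i$ is set at }\loc(w)\}$.
\end{definition}

The graph $G(t)$ is MSO-definable in $t$, and its unfolding is
$(A^*,(\vdash^a)_{a\in A},\bar X)$.

\begin{lemma}\label{lem:loc}
The occurrences of letters from $A$ in $\loc(w)$ correspond, in order,
to the open positions of $w$ and carry the same letters. The part of
$\loc(w)$ before the occurrence corresponding to position $i$ is the
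location of the prefix of $w$ of length $i-1$. Moreover, $\loc(w)$ ends
in a letter of $K$ if and only if $u\jump w$ for some $u$, and then
$\loc(w)\in\loc(u)K$.
\end{lemma}
\begin{proof}
We use induction on $|w|$. By the first assertion for $w$, the first
case in the definition of $\nxt(\loc(w),a)$ applies exactly when $a$
matches a position $i$ of $w$. By the second assertion, $y$ is then the
location of the prefix of length $i-1$. All assertions for $wa$ follow,
the last one by Lemma~\ref{lem:scan}.
\end{proof}

\begin{lemma}\label{lem:pres}
A tuple $\bar X$ has a $K$-presentation if and only if it has index at
most $|K|$.
\end{lemma}
\begin{proof}
Words with the same location are $\sim_{\bar X}$-equivalent, and the
returns of $u$ have their locations in $\loc(u)K$. This gives one
direction.

For the other, choose for each $u$ returns $r(u,\kappa)$, $\kappa\in K$,
that represent all classes of returns of $u$, with repetitions if
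necessary. Define $\rep\colon(A\cup K)^*\to A^*$ by
\[
  \rep(\varepsilon)=\varepsilon,\qquad
  \rep(xa)=\rep(x)a,\qquad
  \rep(x\kappa)=r(\rep(x),\kappa).
\]
Set bit $i$ at $x$ if $\rep(x)\in X_i$. If $x=ycz$ and $a$ are as in
the first case of the definition of $\nxt$, then $\rep(x)a$ is a return
of $\rep(y)$. Choose $\kappa=\ex(x,a)$ with
$r(\rep(y),\kappa)\sim_{\bar X}\rep(x)a$. The other exits are
arbitrary. Now $\rep(\nxt(x,a))\sim_{\bar X}\rep(x)a$ for all $x$ and
$a$. Since $\sim_{\bar X}$ is a right congruence, induction gives
$\rep(\loc(w))\sim_{\bar X}w$. Hence $\bar X$ is presented.
\end{proof}

\section{Ancestors and the Exchange of Returns}\label{sec:exchange}

The aim of this section is to bound the index of fixed points. We first
show that a node can reach only few of its ancestors by a short path on
which the ancestor is the least node. We then use this to find two
returns that can be exchanged.

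\subsection{Ancestors on Short Paths}

The ends of an edge are comparable with respect to $\preceq$. By
induction on its length, every path therefore has a \emph{least node},
which is a prefix of all its nodes.

\begin{definition}
Let $\Anc_d(x)$ be the set of all $y$ such that some path of length at
most $d$ leads from $x$ to $y$ within $yA^*$.
\end{definition}

This is weak reachability in the sense of \citet{KY03}. It takes the
place of the relevant ancestors of \citet{Kar13}.

\begin{lemma}\label{lem:anc}
For all $x$ and $d$ we have $|\Anc_d(x)|\leq((n+1)^d+3)^d$.
\end{lemma}
\begin{proof}
Consider a path of length at most $d$ that starts at $x$ and leaves
$xA^*$. Let $x'$ be its first node outside $xA^*$, and let $z$ be the
preceding node. We claim that there are at most $g=(n+1)^d+2$
possibilities for $x'$. If $z=x$, then $x'$ is one of the at most two
predecessors of $x$. Otherwise $x'\jump z$, and the last letter of $z$
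matches a position of $x$.

In an extension of $x$, call a letter after $x$ \emph{crossing} if it
matches a position of $x$. Within $xA^*$, the number of crossing
letters changes by at most one along a $\vdash$-edge. By
Lemma~\ref{lem:scan}, it does not change along a jump edge. So $z$ has
at most $d$ crossing letters. During the scan of $z$, the positions of
$x$ that are still open form an initial part of the list for $x$. This
part changes only at crossing letters, and a crossing letter of level
$l$ matches its last position of level at least $l$. Therefore $x'$ is
determined by $x$ and the sequence of levels of the crossing letters.
This proves the claim.

Every element of $\Anc_d(x)\setminus\{x\}$ belongs to $\Anc_{d-1}(x')$
for one of these nodes $x'$. Induction on $d$ gives
$|\Anc_d(x)|\leq1+g(g+1)^{d-1}\leq(g+1)^d$.
\end{proof}

\subsection{The Exchange Lemma}

\begin{lemma}\label{lem:exchange}
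Given $q$ and $p$, one can compute $N$ with the following property. Let
$P_1,\dots,P_p\subseteq A^*$. Among any $N$ returns of a node $u$ there
are two, $r\neq r'$, such that, with $U=rA^*\cup r'A^*$ and $\sigma$ as
in Lemma~\ref{lem:cones},
\[
  (\fA,S_1,\dots,S_p)\models\chi(w)
  \quad\Longleftrightarrow\quad
  (\fA,\sigma S_1,\dots,\sigma S_p)\models\chi(\sigma w)
\]
holds for all FO formulas $\chi$ of rank at most $q$, all $w\in U$, and
all sets $S_i$ with $S_i\setminus U=P_i\setminus U$.
\end{lemma}
\begin{proof}
Put $\lambda=7^q$ and $d=2\lambda+1$. We thin out the given returns in
three steps. First, we keep only returns $r_i=e_ia$ with a common last
letter $a$. The nodes $e_i$ are then distinct. The sets $\Anc_d(e_i)$
are distinct as well, because $e_i$ is the greatest element of
$\Anc_d(e_i)$, and their sizes are bounded by Lemma~\ref{lem:anc}.
Second, by the sunflower lemma \citep{ER60}, we pass to a subfamily in
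which any two of these sets have the same intersection $H_0$. Let
\[
  H=H_0\cup\Anc_{d+2}(u).
\]
The size of $H$ is bounded in terms of $n$ and $d$. Its elements are
proper prefixes of returns of $u$, so $H$ meets none of the cones
$r_iA^*$. Third, we discard all $i$ with $e_i\in H$. For each $N'$ one
can compute an $N$ for which at least $N'$ returns survive the three
steps.

Let $\fA_H$ arise from $\fA$ by deleting all edges incident with $H$
and recording them in unary predicates. That is, for each $h\in H$ we
add a predicate for $\{h\}$ and, for each edge relation, predicates for
the successors and for the predecessors of $h$. We pad with empty
predicates, so that the signature depends only on $A$ and $d$. The
structure $\fA$ is definable in $\fA_H$ without quantifiers.

Consider a path of length at most $d$ in $\fA_H$ that starts at $e_i$.
It contains no node of $H$. It cannot end at $e_j$ with $j\neq i$,
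since its least node would lie in $\Anc_d(e_i)\cap\Anc_d(e_j)=H_0$. Nor
can it end at a prefix of $u$. In that case its least node $y$ would
satisfy $y\preceq u$, and the path $u,r_i,e_i,\dots,y$ in $\fA$ would
show that $y\in\Anc_{d+2}(u)$. By Lemma~\ref{lem:cones}(2), the path
can therefore enter one of the cones $r_jA^*$ only by the edge
$e_i\vdash^ar_i$.

Let $\fB_i$ be $(\fA_H,\bar P)$ without this edge. In $\fB_i$, the node
$e_i$ has distance greater than $d$ from all cones $r_jA^*$ and from
all $e_j$ with $j\neq i$. Let $q'$ be given by
Fact~\ref{fact:gaifman} for $q$ and the signature of $\fB_i$. Choose
$N'$ larger than the number of $\equiv_{q'}$-classes of pointed
structures of this signature. Then there are $i\neq j$ such that the
pointed $\lambda$-neighbourhoods of $e_i$ in $\fB_i$ and of $e_j$ in
$\fB_j$ are $\equiv_{q'}$-equivalent. We take $r=r_i$ and $r'=r_j$.

Now let $\bar S$ and $w$ be as in the statement. Let $\fB$ be
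$(\fA_H,\bar S)$ without the two edges $e_i\vdash^ar$ and
$e_j\vdash^ar'$. In $\fB$, the nodes $e_i$ and $e_j$ have distance
greater than $d$ from each other and from $U$. Their
$\lambda$-neighbourhoods are the same as in $\fB_i$ and $\fB_j$,
because $\bar S$ and $\bar P$ agree outside $U$.
Fact~\ref{fact:gaifman} yields
\[
  (\fB,e_i,e_j,r,r',w)\equiv_q(\fB,e_j,e_i,r,r',w).
\]
On both sides, restore the edges at $H$, and add $a$-edges from the
first distinguished element to the third and from the second to the
fourth. This is a quantifier-free definition, so
$(\fA,\bar S,w)\equiv_q(\fA',\bar S,w)$. Here $\fA'$ is $\fA$ with the
two edges replaced by $e_j\vdash^ar$ and $e_i\vdash^ar'$. By
Lemma~\ref{lem:cones}(3), $\sigma$ is an isomorphism from
$(\fA',\bar S,w)$ to $(\fA,\sigma\bar S,\sigma w)$.
\end{proof}

\subsection{The Index of a Fixed Point}

\begin{proposition}\label{prop:fix}
For every MLFP formula $[\lfp_{Z,z}\,\psi](x)$ with free set variables
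$\bar X$ one can compute $N$ such that, whenever $\bar X$ has index at
most $k$, the set defined by the formula has index at most $kN$.
\end{proposition}
\begin{proof}
We push negations to the atoms, introducing greatest fixed points, so
that no fixed-point variable is negated. Number the fixed-point
operators $1,\dots,s$, where $1$ is the outermost, and let them bind
distinct variables $Z_1,\dots,Z_s$. In the body of operator $i$,
replace each maximal fixed-point subformula by $y\in Z_j$, where $j$ is
its operator and $y$ its argument. We call these operators $j$ the
\emph{children} of $i$. The result is an FO formula $\chi_i(z)$ that is
positive in $Z_1,\dots,Z_s$.

Fix $\bar X$ of index at most $k$. An \emph{environment} $E$ for $i$
assigns sets to the variables of the operators that enclose $i$. We
compare environments componentwise. Since the fixed points have no
individual parameters, operator $i$ has a value $V_i(E)\subseteq A^*$
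that depends only on $E$. It is the least or greatest fixed point in
$S$ of
\[
  F_i(E,S)=\{w:\chi_i(w)\text{ holds under $E$, $Z_i=S$ and
  $Z_j=V_j(E,S)$ for the children $j$}\}.
\]
From the outside inwards, define $Z_i^*=V_i(E_i^*)$, where $E_i^*$
assigns $Z_h^*$ to each enclosing variable $Z_h$. We have to bound the
index of $Z_1^*$.

Let $N$ be given by Lemma~\ref{lem:exchange} for the maximal rank of
the $\chi_i$ and for $p=|\bar X|+s$. Suppose that some node has more
than $kN$ returns that are pairwise inequivalent under $\sim_{Z_1^*}$.
Then $N$ of them are $\sim_{\bar X}$-equivalent. Apply
Lemma~\ref{lem:exchange} to these returns and to
$\bar P=(\bar X,Z_1^*,\dots,Z_s^*)$. We obtain $r$, $r'$, $U$ and
$\sigma$ with $\sigma\bar X=\bar X$. We will show that
$\sigma Z_1^*=Z_1^*$. This means $r\sim_{Z_1^*}r'$, a contradiction.

We freeze all operators outside $U$. From the inside outwards, let
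$W_i(E)$ be the least or greatest fixed point, according to the type of
operator $i$, of the monotone map
\begin{align*}
  G_i(E,S)=(Z_i^*\setminus U)\cup
  \{w\in U:{}&\chi_i(w)\text{ holds under $E$, $Z_i=S$}\\
  &\text{and $Z_j=W_j(E,S)$ for the children $j$}\}.
\end{align*}

\emph{Claim 1. If $E\subseteq E_i^*$, then $V_i(E)\subseteq W_i(E)$. If
$E\supseteq E_i^*$, then $V_i(E)\supseteq W_i(E)$.}

Assume the claim for the children of $i$, and let $E\subseteq E_i^*$.
For $S\subseteq Z_i^*$ we have
$F_i(E,S)\subseteq F_i(E_i^*,Z_i^*)=Z_i^*$. Using this outside $U$ and
the induction hypothesis inside $U$, we obtain
\begin{equation}\label{eq:freeze}
  F_i(E,S)\subseteq G_i(E,S)\cap Z_i^*
  \qquad\text{for all }S\subseteq Z_i^*.
\end{equation}
If operator $i$ is a least fixed point, take $S=W_i(E)\cap Z_i^*$. Then
\eqref{eq:freeze} gives $F_i(E,S)\subseteq S$, whence
$V_i(E)\subseteq S\subseteq W_i(E)$. If it is a greatest fixed point,
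take $S=V_i(E)$, which is contained in $Z_i^*$ by monotonicity. Then
\eqref{eq:freeze} gives $S\subseteq G_i(E,S)$, whence
$S\subseteq W_i(E)$. The second assertion is dual: reverse the
inclusions, replace $\cap$ by $\cup$, and interchange the two cases.

\emph{Claim 2. If $E$ agrees with $E_i^*$ outside $U$, then
$W_i(\sigma E)=\sigma W_i(E)$.}

Again assume the claim for the children $j$. Let $S$ agree with $Z_i^*$
outside $U$. Each $W_j(E,S)$ agrees with $Z_j^*$ outside $U$, and
$W_j(\sigma E,\sigma S)=\sigma W_j(E,S)$. Lemma~\ref{lem:exchange},
applied to $\chi_i$, therefore gives
\[
  G_i(\sigma E,\sigma S)=\sigma G_i(E,S).
\]
All fixed points of $G_i(E,\cdot)$ and of $G_i(\sigma E,\cdot)$ agree
with $Z_i^*$ outside $U$. Hence the involution $\sigma$ induces an
order isomorphism between these two sets of fixed points. This proves
the claim.

Operator $1$ has the empty environment. Claim~1 gives $Z_1^*=W_1$, and
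Claim~2 gives $\sigma W_1=W_1$.
\end{proof}

\section{Witnesses of Small Index}\label{sec:witness}

We now translate formulas about $\fA$ into formulas about
presentations. Individual variables are represented by singletons. A
formula with $p$ free variables thus defines a $p$-ary relation on the
subsets of $A^*$.

\begin{definition}
A relation $\mathcal P$ on the subsets of $A^*$ is \emph{regular} if
from each finite nonempty $K$ one can compute an MSO sentence that
holds in a $K$-presentation exactly when the presented tuple belongs to
$\mathcal P$. A formula is regular if the relation it defines is.
\end{definition}

Regular relations are closed under Boolean operations and under adding
or permuting coordinates. These closure properties and the ones below
are effective.

\begin{lemma}\label{lem:base}
All MSO formulas without $\jump$ are regular, and so is $x\jump y$.
\end{lemma}
\begin{proof}
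For the first assertion, apply Fact~\ref{fact:unfold} to $G(t)$, which
is MSO-definable in $t$. In particular, being a singleton is regular.
Now suppose that $t$ presents $(\{x\},\{y\})$. By Lemma~\ref{lem:loc},
$x\jump y$ holds if and only if there are $v\in(A\cup K)^*$ and
$\kappa\in K$ such that $v$ carries the first bit, $v\kappa$ carries
the second bit, and $v\kappa$ is reachable from the root along the
directed edges of $G(t)$. This is an MSO property of $t$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\mathcal P$ be regular and let $b$ be a computable function with
positive values. Suppose that whenever $\bar X$ has index at most $k$
and $(\bar X,Y)\in\mathcal P$ for some $Y$, there is such a $Y$ of
index at most $b(k)$. Then
$\{\bar X:(\bar X,Y)\in\mathcal P\text{ for some }Y\}$ is regular.
\end{lemma}
\begin{proof}
Given $K$, let $K'$ have $b(|K|)$ elements. Let $\pi_1$ and $\pi_2$ be
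the letter-to-letter maps on $(A\cup(K\times K'))^*$ that fix $A$ and
project $K\times K'$ to its two components. Let $t$ be a
$K$-presentation of $\bar X$. We say that a $(K\times K')$-presentation
$t'$ with one additional bit \emph{refines} $t$ if, at every node $x$,
its old bits and the first components of its exits are the bits and
exits of $t$ at $\pi_1(x)$.

In this case $\pi_1$ commutes with $\nxt$, so $t'$ presents
$(\bar X,Y)$ for some $Y$. Every $Y$ of index at most $|K'|$ arises in
this way. Indeed, $Y$ has a $K'$-presentation $t''$ by
Lemma~\ref{lem:pres}, and we label $x$ by combining the label of $t$ at
$\pi_1(x)$ with that of $t''$ at $\pi_2(x)$. Then both projections
commute with $\nxt$.

Since $\bar X$ has index at most $|K|$, it follows that a set $Y$ with
$(\bar X,Y)\in\mathcal P$ exists if and only if some refinement of $t$
satisfies the sentence for $\mathcal P$ and $K\times K'$. The latter is
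an MSO property of the labelled tree $t\circ\pi_1$, because the missing
labels can be quantified existentially. The tree $t\circ\pi_1$ is the
unfolding of the graph on $(A\cup K)^*$ that has the labels of $t$, an
$a$-edge from $x$ to $xa$, and a $(\kappa,\kappa')$-edge from $x$ to
$x\kappa$ for every $\kappa'\in K'$. This graph is definable in $t$, so
Fact~\ref{fact:unfold} gives the required sentence.
\end{proof}

For the ``let'' construct we need one more bound on the index.

\begin{lemma}\label{lem:let}
For regular $\mathcal P$ there is a computable function $b$ such that,
whenever $\bar X$ has index at most $k$, the set
$Y=\{w:(\bar X,\{w\})\in\mathcal P\}$ has index at most $b(k)$.
\end{lemma}
\begin{proof}
Fix a $K$-presentation $t$ of $\bar X$ with $|K|=k$, and let $\loc$
refer to $t$. Order $(A\cup K)^*$ lexicographically, with the letters
of $A$ before those of $K$ and with each word before its extensions.
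Then $\nxt(x,a)>x$ for all $x$ and $a$. Hence the locations of the
prefixes of a word increase strictly.

For $x\in(A\cup K)^*$, let $x^+$ arise by replacing each $\kappa\in K$
by $(\kappa,1)$. For $w\in A^*$ we define a refinement $t_w$ of $t$
over $K\times\{0,1\}$. For a pop $a$, the second component of
$\ex(x,a)$ is $1$ exactly if $x=\loc(w')^+$ for some $w'$ with
$w'a\preceq w$. The new bit is set only at $\loc(w)^+$.

By induction, each $w'\preceq w$ has location $\loc(w')^+$ in $t_w$. If
$w'$ is nonempty, this vertex has exactly one incoming edge in
$G(t_w)$. This is clear if it ends in a letter of $A$. If it ends in
some $(\kappa,1)$, then every incoming edge is one of those traversed
by $w$, and $w$ visits no vertex twice. The root has no incoming edge.
Thus only $w$ has location $\loc(w)^+$, and $t_w$ presents
$(\bar X,\{w\})$.

Let $r,r'$ be returns of $u$ with $\loc(r)=\loc(r')$. Let $I$ be the
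union of the subtrees rooted at the nodes $\loc(u)^+a$ with $a\in A$.
By Lemma~\ref{lem:loc} and the monotonicity of locations, a prefix $w'$
of $rv$ satisfies $\loc(w')^+\in I$ if and only if $u\prec w'\prec r$.
The same holds for $r'$. So the labels of $t_{rv}$ and of $t_{r'v}$ on
$I$ do not depend on $v$. Outside $I$ the two trees coincide. Here we
use that $\loc(rv')=\loc(r'v')$ for all $v'$, and that the letter after
$u$ is a push, for which no exit is marked.

Let $q$ be the rank of the sentence for $\mathcal P$ and
$K\times\{0,1\}$. Suppose that the $|A|$ subtrees forming $I$ have the
same MSO theories of rank $q$ in $t_r$ as in $t_{r'}$. By composition,
$t_{rv}$ and $t_{r'v}$ then agree on the sentence for all $v$, that is,
$r\sim_Yr'$. We may therefore take $b(k)=k\,T^{|A|}$, where $T$ is a
computable bound on the number of these theories.
\end{proof}

\begin{proposition}\label{prop:regular}
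Every formula of $\LL$ is effectively regular.
\end{proposition}
\begin{proof}
We use induction on formulas. Lemma~\ref{lem:base} covers the atoms and
the MSO formulas without $\jump$, and Boolean connectives are
immediate. All remaining cases are instances of
Lemma~\ref{lem:witness}.

The witness of a first-order quantifier is a singleton, which has index
at most $2$. It follows that ``$X$ is $k$-narrow'' is regular, being
first-order in $\jump$, $\preceq$ and $X$. The witness of $\exists^kX$
has index at most $k+1$.

The negation of $[\lfp_{Z,z}\,\psi](x)$ is equivalent to
\[
  \exists Z\,\bigl(\forall z\,(\psi\to z\in Z)\land x\notin Z\bigr).
\]
If this formula has a witness, then the least fixed point is one.
Proposition~\ref{prop:fix} bounds its index in terms of the index of
the free set variables, which include the variables of any enclosing
fixed points.

Finally, ``let $X=\{z:\varphi\}$ in $\psi$'' is equivalent to
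$\exists X\,(\forall z\,(z\in X\leftrightarrow\varphi)\land\psi)$, and
Lemma~\ref{lem:let} bounds the index of the only possible witness.
\end{proof}

\section{Model Checking Algorithm for All Levels}\label{sec:algo}

It remains to present the set of runs.

\begin{lemma}\label{lem:system}
Let $\Sys$ be an $n$-CPS whose link levels are at most $m<n$. Over the
levelled alphabet of Section~\ref{sec:pres}, the set $R$ has a
$(Q\cup\{\dagger\})$-presentation $t_\Sys$ whose MSO theory is
decidable, uniformly in $\Sys$ and $m$.
\end{lemma}
\begin{proof}
We assign to each node $x$ a value $\conf(x)$, which is a configuration
or $\dagger$. The root gets the initial configuration. If
$\delta\in\Delta$ is applicable to $\conf(x)$, then $\conf(x\delta)$ is
the resulting configuration. If $\conf(x)$ is a configuration with
stack $s$, then $\conf(xq)=(q,s)$ for all $q\in Q$. All other nodes get
$\dagger$. We set the bit at $x$ if $\conf(x)\neq\dagger$. For a pop
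$\delta$, the exit $\ex(x,\delta)$ is the target state of $\delta$ if
$\delta$ is applicable to $\conf(x)$, and $\dagger$ otherwise.

We show by induction that $\conf(\loc(w))$ is the last configuration of
$w$ if $w\in R$, and is $\dagger$ otherwise. Let $w=w'\delta$. If $w$
is not a return, then $\loc(w)=\loc(w')\delta$ and the claim is clear.
If $u\jump w$, then $\loc(w)=\loc(u)\cdot\ex(\loc(w'),\delta)$. For
$w\notin R$ this exit is $\dagger$. For $w\in R$ it is the last state
of $w$, and $w$ ends in the same stack as $u$ by Lemma~\ref{lem:runs}.
Hence $t_\Sys$ presents $R$.

The nodes $x$ with $\conf(x)\neq\dagger$ form a tree $T$. It is the
unfolding of the configuration graph of $\Sys$, extended by transitions
labelled $q\in Q$ that merely change the state to $q$. So
Fact~\ref{fact:cps} applies to $T$. The label of a node of $T$ in
$t_\Sys$ is determined by its outgoing edges in $T$. Add one sink to
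$T$ and direct all missing edges to it, including those of the sink
itself. This preserves the decidability of the MSO theory, and $t_\Sys$
is the unfolding of the resulting graph. We conclude by
Fact~\ref{fact:unfold}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an algorithm that, given $n>m\geq0$, an $n$-CPS $\Sys$ whose
link levels are at most $m$, and a sentence $\varphi\in\LL$, decides
whether $\NPT_m(\Sys)\models\varphi$.
\end{theorem}
\begin{proof}
Relativise all quantifiers, fixed points and set definitions in
$\varphi$ to a new set variable. This gives a formula
$\varphi'(X)\in\LL$. Since $R$ is prefix-closed, a subset of $R$ is
$k$-narrow in $\fA$ if and only if it is $k$-narrow in the substructure
induced by $R$. By Lemma~\ref{lem:runs}, we therefore have
$\NPT_m(\Sys)\models\varphi$ if and only if $\fA\models\varphi'(R)$.
The algorithm computes the MSO sentence that
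Proposition~\ref{prop:regular} provides for $\varphi'$ and
$K=Q\cup\{\dagger\}$. It then evaluates this sentence in $t_\Sys$ by
Lemma~\ref{lem:system}.
\end{proof}

In the second alternative definition of \citet{Kar13}, an edge leads
from the node before a push of any level to the first node on each
branch at which the created entry no longer exists. The entry may
disappear as part of a larger stack.

\begin{corollary}
For systems without links and for every $n$, $\LL$ model checking is
decidable on $n$-NPT and on the first alternative structures. FO model
checking is decidable on the second alternative structures.
\end{corollary}
\begin{proof}
The first assertion is Theorem~\ref{thm:main} for $m=n-1$ and $m=0$.
For the second, we define the edges in $\NPT_0(\Sys)$ by a formula of
$\LL$. Let $D(x,y)$ say that, for some $l\leq l'$, there are a push
$x\vdash x'$ of level $l$ and a pop $y'\vdash y$ of level $l'$ such
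that $y'$ is reachable from $x'$ by forward jump edges and transitions
of level less than $l'$. This is expressible by
Example~\ref{ex:logic}. By Lemma~\ref{lem:runs}, it says that the pop
removes the $(l'-1)$-stack that was topmost at $x'$. So $D(x,y)$
implies that the created entry no longer exists at $y$, and $D(x,y)$
holds when the entry disappears in the step to $y$. The edges from $x$
thus lead to the $\preceq$-minimal $y$ with $D(x,y)$.
\end{proof}

\subsection{Limits of the Algorithm}

Model checking for $\LL$ has no elementary time bound, since $\LL$
contains MSO over the infinite path generated by a system that only
pushes. We now show that the restrictions on set quantifiers, on
parameters and on links are needed for decidability.

Let $\mathfrak H$ be the $1$-NPT of the system that pushes one letter
any number of times and then only pops. Write $\nd ih$ for the run with
$i$ pushes followed by $i-h$ pops, where $0\leq h\leq i$. The nodes
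$u_h=\nd hh$ form the \emph{spine}. They are exactly the nodes that are
not returns. The returns of $u_h$ are the nodes $\nd ih$ with $i>h$,
and the parent of such a node is $\nd i{h+1}$.

\begin{theorem}\label{thm:logiclimits}
Truth in the fixed structure $\mathfrak H$ is undecidable for
\begin{enumerate}
\item sentences $\exists X_1\dots\exists X_p\,\chi$ with $\chi$
  first-order, whether the $X_i$ range over all sets, over finite sets,
  or over the sets that are $k$-narrow for some $k$;
\item MLFP sentences with $\preceq$ as an additional atom, and hence
  monadic least fixed-point sentences in which individual parameters
  are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We reduce from the halting problem for two-counter machines started
with empty counters. Each transition of the machine increments,
decrements or tests for zero one counter. Using one set per transition,
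the sentence labels a nonempty proper initial segment
$u_0,\dots,u_{N-1}$ of the spine with transitions. It requires these to
form a path from the initial state to the halting state. It also
chooses sets $Y_1,Y_2$ that contain no spine node and no return of
$u_0$.

Call a return a \emph{$j$-gain} if it is outside $Y_j$ and its parent
is in $Y_j$. Call it a \emph{$j$-loss} if it is in $Y_j$ and its parent
is not. For each labelled node $u_h$ and each $j$, the sentence imposes
three conditions on the returns of $u_h$. The number of $j$-gains is
$1$ if the label increments counter $j$, and $0$ otherwise. The number
of $j$-losses is $1$ if the label decrements counter $j$, and $0$
otherwise. If the label tests counter $j$ for zero, then no return is
in $Y_j$. All these requirements are first-order.

Put $C_j(h)=\{i:\nd ih\in Y_j\}$. Then $C_j(0)$ is empty, and
$C_j(h+1)$ arises from $C_j(h)$ by adding the first coordinates of the
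$j$-gains of $u_h$ and removing those of its $j$-losses. Hence the
numbers $|C_j(h)|$, $h\leq N$, are the counter values of a halting
computation. Conversely, a halting computation of length $N$ with
counter values $c_j(h)$ yields the witnesses
\[
  Y_j=\{\nd ih:h\leq N<i\leq N+c_j(h)\}.
\]
All witnesses are then finite, and so $k$-narrow for some $k$.

(2) From $x=\nd ih$ we can define two spine nodes in FO with $\preceq$.
The node $u_i$ is the greatest spine node $\preceq x$. The node $u_h$
is $x$ itself or its jump predecessor. Thus both successor relations of
the half-grid $\{(i,h):h\leq i\}$ are definable, and the usual
simulation applies \citep[cf.][Appendix~A]{Kar11}.

In detail, take a deterministic Turing machine with a one-sided tape
and empty input. At time $i$, all cells beyond cell $i$ are blank and
do not carry the head. For each possible cell content $\gamma$,
including the state if the head is present, let $Z_\gamma$ be the set
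of $\nd ih$ such that cell $h$ has content $\gamma$ at time $i$. These
sets are the least solution of a positive first-order system. The root
gets the initial content, and the content of $\nd{i+1}h$ is derived
from those of cells $h-1$, $h$ and $h+1$ at time $i$. Here cells beyond
$i$ count as blank, and cell $-1$ counts as an end marker. Beki\'c's
principle turns the system into nested monadic least fixed points
without individual parameters. The machine halts if and only if
$Z_\gamma$ is nonempty for some $\gamma$ with a halting state.

Finally, $x\preceq y$ is expressed with the parameter $x$ by
$[\lfp_{Z,z}\;z=x\lor\exists z'(z'\in Z\land z'\vdash z)](y)$.
\end{proof}

\begin{theorem}\label{thm:links}
Let $2\leq l\leq n$ and $0\leq m<l$. There is an $n$-CPS $\Sys$ whose
only link level is $l$ such that the FO theory of $\NPT_m(\Sys)$ is
undecidable.
\end{theorem}
\begin{proof}
A \emph{probe} consists of a $\clone_l$, any number of operations
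$\pop_1$, and a $\pop_l$. The system $\Sys$ repeats rounds of the form
\[
  \text{probe},\quad\text{probe},\quad
  \clone_l,\quad\clone_l,\quad\push_{\gamma,l},
\]
and its state records the current stage of the round. Inside a probe,
if the topmost letter is $\gamma$, it may alternatively perform a
collapse and a $\pop_l$ and then stop. Only copies of letters are
removed by $\pop_1$, so all jump edges have level $l$.

Let $x$ be a run consisting of $N\geq1$ complete rounds. These runs are
recognised by their last transition. Let $v_j\preceq x$ be the node
after the second probe of round $j$. The topmost word of $x$ is
$\bot\gamma_1\dots\gamma_N$, where $\gamma_j$ carries the link created
in round $j$. Collapsing on this link exposes the entry created by the
$\clone_l$ directly after $v_j$. The following $\pop_l$ therefore leads
to a return of $v_j$, and of no other node. Write
$\vdash^{\mathrm{col}}$ for the union of the collapse transitions, and
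put
\[
  P_2(z,v):=\exists y\,y'y''\,
  (y\vdash z\land y\vdash^{\mathrm{col}}y'\land y'\vdash y''
  \land v\jump y'').
\]
If a probe ends at $z$, then $P_2(z,v)$ holds exactly when the probe
stopped popping letters at some $\gamma_j$ and $v=v_j$. We then say
that the probe \emph{selects} $v_j$. Further, put
\[
  P_1(v,v'):=\exists z\,(z\jump v\land P_2(z,v')),\qquad
  M(x,v):=\exists z\,(x\jump z\land P_2(z,v)).
\]
The formula $M(x,\cdot)$ defines $\{v_1,\dots,v_N\}$, since a probe
from $x$ can stop at any letter. The formulas $P_1(v_j,\cdot)$ and
$P_2(v_j,\cdot)$ define the selections of the first and the second
probe of round $j$. Each of these probes can select any one of
$v_1,\dots,v_{j-1}$, or nothing by stopping at $\bot$.

Define a directed graph $G_x$ as follows. Its vertices are the $v_j$
for which neither probe of round $j$ selects anything. There is an edge
from a vertex $v$ to a vertex $v'$ if $P_1(v_j,v)$ and $P_2(v_j,v')$
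hold for some $j$. The graph $G_x$ is finite, nonempty and uniformly
FO-definable from $x$. Every finite nonempty directed graph occurs: use
one round for each vertex and then one round for each edge. So an FO
sentence about graphs has a finite model if and only if it holds in
some $G_x$, and this is an FO property of $\NPT_m(\Sys)$. The claim
follows from Trakhtenbrot's theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

Parameter-free monadic fixed points, narrow set quantifiers and MSO
over the underlying tree can be combined into a logic that is decidable
on the whole nested pushdown tree hierarchy. For collapsible systems,
Theorems~\ref{thm:main} and~\ref{thm:links} give a dichotomy in terms
of the permitted link levels. If all of them lie below the levels that
carry jump edges, then $\LL$ is decidable. Otherwise FO is already
undecidable.

The pushdown system enters the algorithm only through one presentation
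of its set of runs. Proposition~\ref{prop:regular} therefore gives
decidability for every prefix-closed subset of $\fA$ that has a
presentation with a decidable MSO theory. We have not determined the
complexity of the fragments of $\LL$. We also do not know whether MLFP
remains decidable when the jump edges of the second alternative
definition may occur inside fixed points. Their in-degree is unbounded,
so Lemma~\ref{lem:anc} fails for them.

\end{document}
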